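# Oscillating Maximum Margin Hypotheses with the All-Monomials Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum margin algorithm with the kernel of all monotone conjunctions is known to overfit polynomial size samples from the uniform distribution on $\{0,1\}^n$. We ask what its hypothesis looks like as the sample grows, and show that it oscillates. There are explicit constants $c_1<c_2<\cdots$, starting at $2/\sqrt3$ and converging to $4-2\sqrt2$, with the following property. Let the target be any monotone DNF with $o(n)$ terms of length $o(n)$, other than a disjunction or a constant. Given $c^n$ examples, where $c_r<c<c_{r+1}$ and $r\ge2$, the hypothesis is false almost everywhere if $r$ is even and true almost everywhere if $r$ is odd. For a single conjunction, the error can therefore swing between $o(1)$ and $1-o(1)$ an unbounded number of times. Disjunctions do not oscillate in this range, and the error on a single variable drops from $1/2$ to $0$ at $c=2/\sqrt3$. We also show that $1.243^n$ examples suffice for every function of $o(n)$ variables.

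**Keywords:** computational learning theory, kernel methods, learning curves, Boolean functions

## 1. Introduction

The maximum margin algorithm of Boser et al. (1992) can work in a very large feature space, provided that inner products in that space are easy to compute. For Boolean data a natural feature space consists of the monotone conjunctions of length at most $k$. We write $K_k$ for its kernel. The all-monomials kernel $K_n$ can represent every Boolean function, so with enough examples the algorithm learns any target.

Khardon and Servedio (2005) showed that polynomially many uniform examples are not enough, even for the target $x_1$. With probability at least $0.028$ the hypothesis rejects almost every positive example, and this holds for all $k=\omega(\sqrt n\log^{3/2}n)$. Their proof traces the failure to the lightest examples in the sample, that is, those with the fewest ones.

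### 1.1 How Does Overfitting End?

Between polynomial samples and samples that cover the cube, the hypothesis must turn into the target. What does it compute along the way? One might expect it to acquire the target gradually, or to remain uninformative until a critical sample size and then become correct.

We show that for a broad class of monotone targets it does neither. The algorithm first fits the light examples, and in doing so overshoots on heavier ones. It corrects those, and overshoots in the opposite direction on examples that are heavier still. As the sample grows, successive corrections come to dominate on typical inputs, and each one reverses the prediction.

### 1.2 Discussion of the Problem and Previous Work

Margin bounds control the error through $R^2\|W\|^2/m$, where $R$ bounds the norms of the $m$ expanded examples and $1/\|W\|$ is the margin (see Vapnik and Chapelle, 2000, and, for a sharp bound in the homogeneous case, Hanneke and Kontorovich, 2026). Here a typical example has squared norm about $2^{n/2}$. Applied with the margin of the target, these bounds thus require at least $1.414^n$ examples. Khardon et al. (2005) proved an exponential mistake bound for Perceptron with $K_n$ on a constructed sequence. None of these results describes the hypothesis at intermediate sample sizes.

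It is well known that more data can hurt (see the survey of Viering and Loog, 2021). Loog et al. (2019) construct distributions on which empirical risk minimizers are non-monotone. Chen et al. (2021) construct distributions on which the risk of linear regression rises and falls in a prescribed pattern as features are added. The closest results concern *multiple descent* in kernel regression. Following Liang et al. (2020), Misiakiewicz (2022) showed that the squared error under the uniform distribution can peak whenever the sample size is of the order of an integer power of the dimension.

Those peaks are explained by the spectrum of the Gram matrix. The oscillation found here has a different source, since the Gram matrix of the normalized examples stays exponentially close to the identity throughout. It also moves the classification error over its whole range, with noiseless labels, and each bad phase lasts while the sample size grows by an exponential factor.

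A high-dimensional SVM is also known to be capable of assigning all test points to one class, because of a bias in its intercept (Hall et al., 2005; Nakayama et al., 2017). In our oscillating phases the intercept is negligible, and the favored class keeps changing while the target and distribution stay fixed.

Our analysis starts by separating the diagonal of the Gram matrix from the rest. This idea is standard in the study of interpolation (Liang and Rakhlin, 2020; Hsu et al., 2021). What is special here is that the norms of the examples vary exponentially, so that a term of arbitrarily high order in the resulting expansion can be the dominant one.

### 1.3 Our Results

We run the $K_n$ maximum margin algorithm on $m=\lceil c^n\rceil$ uniform examples, with $c$ fixed and $n\to\infty$. *With high probability* means with probability $1-2^{-\Omega(n)}$ over the sample. *Almost all* inputs means all but a $2^{-\Omega(n)}$ fraction of the cube.

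Let $B_1=1$, $B_2=6$ and $B_{r+1}=6B_r-B_{r-1}$. For $r\ge1$ put $c_r=\sqrt{8B_r/B_{r+1}}$, so that
$$c_1=\sqrt{4/3}\approx1.15470,\qquad c_2=\sqrt{48/35}\approx1.17108,\qquad c_3=\sqrt{70/51}\approx1.17156.$$
These numbers increase to $c_\infty=4-2\sqrt2\approx1.17157$. We also put $c_0=10/9$, which is only the point where our analysis begins. *Phase $r$* is the range $c_r<c<c_{r+1}$.

A monotone function has *width at most $t$* if it has both a monotone DNF and a monotone CNF whose terms and clauses have length at most $t$. This includes all monotone functions of $t$ variables, and all monotone DNF with at most $t$ terms of length at most $t$.

**Result 1:** Let $f$ be a nonconstant monotone function of width $o(n)$ which is not a disjunction. In phase $r\ge2$, with high probability the hypothesis is false on almost all inputs if $r$ is even, and true on almost all inputs if $r$ is odd. For the conjunction of $\lceil\log_2n\rceil$ variables, the error is $O(1/n)$ in phases $0,2,4,\ldots$ and $1-O(1/n)$ in phases $1,3,5,\ldots$

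Note that the thresholds and the predictions in phases $r\ge 2$ do not depend on the target. The exception for disjunctions is necessary:

**Result 2:** For a disjunction of $o(n)$ variables and $c_2\le c<c_\infty$, the error is $2^{-\Omega(n)}$ with high probability. For the target $x_1$, with high probability the error is $1/2\pm2^{-\Omega(n)}$ if $c_0<c<2/\sqrt3$, and $2^{-\Omega(n)}$ if $2/\sqrt3<c<c_\infty$.

Result 1 follows from a description of the hypothesis that does not require monotonicity:

**Result 3:** Let $f$ be any target that takes each value with probability at least $2^{-o(n)}$ when the bits are independently $1$ with probability $1/3$. In phase $r$ the real-valued output of the algorithm is given by the $r$-th step of an explicit deterministic recursion, up to an error that is exponentially small on the scale of that step.

Finally, learning succeeds well before the margin of the target guarantees it:

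**Result 4:** If $c>3(\sqrt2-1)\approx1.24264$, then every nonconstant function of $o(n)$ variables is learned with error $2^{-\Omega(n)}$ with high probability.

These results are asymptotic, and the later phases are narrow enough to require very large $n$. We do not determine the behavior between $c_\infty$ and $3(\sqrt2-1)$.

## 2. Preliminaries

Targets take values in $\{-1,1\}$, with $1$ meaning true. We identify $x\in\{0,1\}^n$ with its set of ones, write $d(x,z)$ for Hamming distance, and put $v_+=\max(v,0)$. The sample is $x^1,\ldots,x^m$, with labels $y_j=f(x^j)$. We always assume that $n$ is sufficiently large.

Let $\phi(x)$ be the vector of all monotone conjunctions evaluated at $x$, so that $\phi(x)\cdot\phi(z)=2^{x\cdot z}$. We include the empty conjunction. This does not change the algorithm, which has a free intercept. The vectors $\phi(x)$ are linearly independent, so every sample is separable.

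The *maximum margin hypothesis* is $h=\operatorname{sign}g$, where $g(z)=W\cdot\phi(z)+b$ minimizes $\|W\|$ subject to $y_jg(x^j)\ge1$ for all $j$.

**Fact 1** (see Cristianini and Shawe-Taylor, 2000) *If both labels occur, then $g$ is unique and there are $\alpha_j\ge0$ with*
$$W=\sum_j\alpha_jy_j\phi(x^j),\qquad\sum_j\alpha_jy_j=0,\qquad\alpha_j\,(y_jg(x^j)-1)=0 .$$
*In particular, $\sum_j\alpha_j=\|W\|^2$.*

Define
$$Q(z,x)=2^{-|x\setminus z|},\qquad s_j=\alpha_jy_j2^{|x^j|},\qquad\sigma_y(v)=y\,(1-yv)_+ .$$
Then $g(z)=b+\sum_jQ(z,x^j)s_j$. Since $Q(x,x)=1$, feasibility and Fact 1 give
$$s_i=\sigma_{y_i}\Big(b+\sum_{j\ne i}Q(x^i,x^j)s_j\Big),\qquad\sum_i2^{-|x^i|}s_i=0.\tag{1}$$
We will often use the fact that $\sigma_y$ is $1$-Lipschitz.

Besides Hoeffding's bound we need the following case of Bernstein's inequality (see Boucheron et al., 2013).

**Fact 2** *Let $0<\eta\le1$, and let $X_1,\ldots,X_m$ be independent with $|X_j|\le4\eta$ and $\sum_j\mathbf E|X_j|\le1/2$. Then*
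$$\Pr\Big[\big|\textstyle\sum_j(X_j-\mathbf EX_j)\big|>\eta^{1/3}\Big]\le2\exp(-\eta^{-1/3}/10).$$

## 3. The Hypothesis in Phase $r$

In Sections 3 and 4 we assume $c_0<c<c_\infty$. The plan is to replace the sum in (1) by its expectation, which is described by the operator
$$Tu(z)=m\,\mathbf E_x[Q(z,x)u(x)],\qquad x\text{ uniform}.$$
Iterating (1) produces corrections of sizes $\psi_j=T^j1$. On typical inputs these sizes increase up to $j=r$ and then decrease, so the $r$-th correction determines the prediction.

### 3.1 The Sizes of the Corrections

Let $\lambda=(2+\sqrt2)/4=1/c_\infty$, so that $m\lambda^n=2^{-\Omega(n)}$. Since $Q$ is a product over coordinates,
$$\psi_j(z)=m^jp_j^{\,n-|z|}q_j^{\,|z|},\qquad p_0=q_0=1,\quad p_{j+1}=\frac{p_j}2+\frac{q_j}4,\quad q_{j+1}=\frac{p_j+q_j}2 .$$
In particular $\psi_1(z)=m(3/4)^{n-|z|}$. Solving the recurrence gives
$$p_j=\lambda^{j+1}+(1-\lambda)^{j+1},\qquad q_j=\sqrt2\,\big(\lambda^{j+1}-(1-\lambda)^{j+1}\big).$$
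The ratios $\rho_j=q_j/p_j$ increase from $\rho_0=1$ and $\rho_1=4/3$ to $\sqrt2$.

The numbers $8\lambda^2$ and $8(1-\lambda)^2$ are the roots of $X^2-6X+1$, so $8^jp_jq_j=B_{j+1}$. Hence $c_j^2=p_{j-1}q_{j-1}/(p_jq_j)$, which tends to $\lambda^{-2}$. The identity $B_{j+1}^2-B_jB_{j+2}=1$ shows that the $c_j$ strictly increase.

We measure errors using
$$\Psi=\sum_{j\ge0}4^j\psi_j,\qquad\Psi_{\ne j}=\Psi-4^j\psi_j .$$
The series converges because $4m\lambda^n\le1/2$. Let $\mu_z$ be the product distribution in which $x_i=1$ has probability $1/2$ if $z_i=1$ and probability $1/3$ if $z_i=0$. We write $\mu_0$ for $\mu_{0^n}$.

**Lemma 3**

(a) *$Tu(z)=\psi_1(z)\,\mathbf E_{\mu_z}u$.*

(b) *If the subcube $C$ fixes at most $\ell$ coordinates, then $T(\psi_j\mathbf 1_C)\ge3^{-\ell}\psi_{j+1}$.*

(c) *For $j\ge1$, $Q(z,x)\psi_j(x)\le(3/4)^{d(x,z)}\psi_j(z)$.*

(d) *$T\Psi=\Psi_{\ne0}/4$ and $T\Psi_{\ne j}\le\Psi_{\ne j+1}$. Also $T\Psi(0^n)\le2m(3/4)^n$ and $T^2\Psi(0^n)\le2m^2(5/8)^n$.*

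(e) *In phase $r$, $\Psi_{\ne r}(z)\le2^{-\Omega(n)}\psi_r(z)$ for almost all $z$.*

**Proof** The distribution on $x$ proportional to $Q(z,x)\psi_j(x)$ is a product distribution. The odds of $x_i=1$ are $\rho_j$ if $z_i=1$ and $\rho_j/2$ otherwise. For $j=0$ this gives (a). All these odds lie in $[1/2,2]$, which gives (b).

For (c), observe that
$$Q(z,x)\psi_j(x)/\psi_j(z)=(\rho_j/2)^{|x\setminus z|}\rho_j^{-|z\setminus x|}$$
and that $4/3\le\rho_j\le\sqrt2$. Part (d) follows from $T\psi_j=\psi_{j+1}$, together with $p_1=3/4$, $p_2=5/8$ and $p_{j+1}\le\lambda p_j$.

For (e), write
$$\psi_j(z)/\psi_{j-1}(z)=m\,c_j^{-n}(\rho_j/\rho_{j-1})^{|z|-n/2}.$$
Suppose $\big||z|-n/2\big|\le\epsilon n$ for a sufficiently small constant $\epsilon$, as holds for almost all $z$. Then this ratio is $2^{\Omega(n)}$ for $j\le r$, and is $2^{-\Omega(n)}$ uniformly for $j>r$. ■

Put $\beta=\mathbf E_{\mu_0}f$. We call $f$ *nondegenerate* if $1-|\beta|\ge2^{-o(n)}$, and we assume this for the rest of the section.

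**Definition 4** *Let $G_0=\beta$ and $u_0=f-\beta$. For $j\ge1$ let*
$$G_j=Tu_{j-1},\qquad u_j=f\cdot(-fG_j)_+ .$$

Thus for $j\ge1$ the function $u_j$ equals $-G_j$ where $G_j$ has the wrong sign, and is zero elsewhere. Each round responds only to the mistakes of the previous one. By induction, $|u_j|\le2\psi_j$.

### 3.2 Typical Samples

Let $\eta=2^{-n/200}$ and $\delta=2\eta^{1/3}$. Let $\xi=\nu^n$, where $\nu$ is a constant with
$$\max\big(\sqrt{10/(9c)},\,5c/6\big)<\nu<1 .$$
When $c>c_1$ we take $\nu=0.982$.

Call an ordered pair $(z,x)$ *close* if $(3/4)^{d(x,z)}>\eta$ or $Q(z,x)>\eta(1+\psi_1(z))$. Note that $(x,x)$ is close. The sample version of $T$ is
$$\hat Tu(z)=\sum_{j:\ (z,x^j)\text{ not close}}Q(z,x^j)u(x^j).$$
Finally, put $M=m(3/4)^n$ and $Z_\pm=\sum_{j:\,y_j=\pm1}2^{-|x^j|}$.

**Definition 5** *Fix an integer $r\ge0$. A sample is* typical *if the following hold.*

- **(T1)** *No pair $(x^i,x^j)$ with $i\ne j$ is close. The fraction of $z$ for which some $(z,x^j)$ is close is at most $1/m$.*
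- **(T2)** *$|\hat Tu-Tu|\le\delta\Psi$ everywhere, for $u=\Psi$ and for $u\in\{\Psi_{\ne j},u_j:0\le j\le r\}$.*
- **(T3)** *$\sum_{j\ne i}2^{-d(x^i,x^j)/2}\le m\lambda^n+\delta$ for every $i$.*
- **(T4)** *$|Z_\pm/M-(1\pm\beta)/2|\le\xi$, and $\sum_{i\ne j}2^{-|x^i|}Q(x^i,x^j)\Psi(x^j)\le\xi M$.*

By (T4), both labels occur in a typical sample. The cosine of the angle between $\phi(x)$ and $\phi(z)$ is $2^{-d(x,z)/2}$, so (T3) makes the normalized Gram matrix exponentially close to the identity in operator norm. We prove the next lemma in Appendix A.

**Lemma 6** *A random sample is typical with high probability.*

### 3.3 Solving the Optimality Conditions

For a typical sample, regard $s$ as a function on the sample points and put $e=\hat Ts$. By (T1) and (1),
$$s_i=\sigma_{y_i}(b+e(x^i)),\qquad g(z)=b+e(z)\ \text{ for almost all }z.\tag{2}$$
By (T2) and Lemma 3(d), $\hat T\Psi\le\Psi/2$.

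**Lemma 7** *For a typical sample, $|b|<1$, $|b-\beta|\le8\xi$, and $|s_i|\le4\Psi(x^i)$ for all $i$.*

**Proof** Let $N=\max_i|s_i|/\Psi(x^i)$. Then $|e|\le N\Psi/2$. Since $\Psi\ge1$, Equation (2) gives $N\le1+|b|+N/2$, so $N\le2(1+|b|)$.

The second equation in (1), the Lipschitz property and (T4) give
$$\big|Z_+(1-b)_+-Z_-(1+b)_+\big|\le\sum_i2^{-|x^i|}|e(x^i)|\le N\xi M .$$
Put $\Phi(b)=\frac{1+\beta}2(1-b)_+-\frac{1-\beta}2(1+b)_+$. Using (T4) again, we obtain $|\Phi(b)|\le4\xi(1+|b|)$.

If $|b|\ge1$, then $|\Phi(b)|\ge(1-|\beta|)(1+|b|)/2$, contradicting nondegeneracy. So $|b|<1$. In this range $\Phi(b)=\beta-b$, and the remaining claims follow. ■

**Lemma 8** *Let $\mathcal E_j=\Psi_{\ne j}+(\delta+\xi)\Psi$. There are constants $C_j$ such that, for a typical sample and $0\le j\le r$, we have $|b+e-G_j|\le C_j\mathcal E_j$ everywhere.*

**Proof** For $j=0$, Lemma 7 and (T2) give
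$$|b+e-\beta|\le8\xi+4\hat T\Psi\le8\xi+\Psi_{\ne0}+4\delta\Psi\le8\mathcal E_0 .$$
Assume the claim for some $j<r$. The difference $\sigma_f(G_j)-u_j$ is zero if $j=0$. If $j\ge1$, its absolute value is at most $1=\psi_0\le\mathcal E_j$. Hence (2) gives
$$|s_i-u_j(x^i)|\le(C_j+1)\,\mathcal E_j(x^i).$$
By (T2) and Lemma 3(d),
$$\hat T\mathcal E_j\le\Psi_{\ne j+1}+\delta\Psi+(\delta+\xi)\Psi/2\le2\mathcal E_{j+1}.$$
Since $|b|<1\le\Psi_{\ne j+1}$, we conclude that
$$|b+e-G_{j+1}|\le|b|+\hat T|s-u_j|+|\hat Tu_j-Tu_j|\le(2C_j+3)\,\mathcal E_{j+1}.\qquad■$$

Lemmas 3(e), 6 and 8, together with (2), give Result 3:

**Theorem 9** *Let $f$ be nondegenerate and let $r\ge0$ be fixed. In phase $r$, with high probability, almost all $z$ satisfy*
$$|g(z)-G_r(z)|\le2^{-\Omega(n)}\psi_r(z).$$

## 4. Monotone Targets

Let $f$ be nonconstant and monotone, of width at most $t=o(n)$. For each label, there is a subcube fixing at most $t$ coordinates on which $f$ has that label. Hence $1-|\beta|\ge2\cdot3^{-t}$, and $f$ is nondegenerate.

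### 4.1 Oscillation

The kernel $Q$ is positive. So if one round makes mistakes on only one label, the next round predicts that label everywhere. Monotonicity starts this process.

**Lemma 10** *We have $G_1\ge0$, and $G_1(z)\ge3^{-2t}\psi_1(z)$ whenever $z$ contains a relevant variable. If $f$ is not a disjunction, then for every $r\ge2$,*
$$(-1)^{r-1}G_r\ge3^{-(r+1)t-1}\psi_r\quad\text{everywhere}.$$

**Proof** By Lemma 3(a), $G_1(z)=\psi_1(z)(\mathbf E_{\mu_z}f-\mathbf E_{\mu_0}f)$. This is nonnegative by monotonicity.

Let $i\in z$ be relevant, and choose a minimal positive point $A$ containing $i$. Then $|A|\le t$. The point $A\setminus\{i\}$ falsifies a clause $C$ of the CNF, and this clause must contain $i$. If we set $A\setminus\{i\}$ to one and $C\setminus\{i\}$ to zero, then $f$ is true exactly when $x_i=1$. This setting has $\mu_0$-probability at least $3^{-(2t-2)}$. Therefore
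$$\mathbf E_{\mu_z}f-\mathbf E_{\mu_0}f\ge\mathbf E_{\mu_{\{i\}}}f-\mathbf E_{\mu_0}f\ge2\left(\tfrac12-\tfrac13\right)3^{-(2t-2)}\ge3^{-2t}.$$

Now suppose that $f$ is not a disjunction. Then some relevant variable $i$ has $f(\{i\})=-1$, so some clause $C'$ omits $i$. Since $G_1\ge0$, we have $u_1\le0$ everywhere. On the subcube with $x_i=1$ and $C'$ set to zero, $f=-1$ and $u_1=-G_1\le-3^{-2t}\psi_1$. Lemma 3(b) gives $G_2\le-3^{-3t-1}\psi_2$.

Suppose finally that $(-1)^{r-1}G_r\ge\gamma\psi_r$ everywhere, with $\gamma>0$. Then $(-1)^ru_r$ is nonnegative everywhere and is at least $\gamma\psi_r$ where $f=(-1)^r$. That set contains a subcube fixing at most $t$ coordinates. By Lemma 3(b), $(-1)^rG_{r+1}\ge3^{-t}\gamma\psi_{r+1}$. ■

For fixed $r$ the coefficients in Lemma 10 are $2^{-o(n)}$, so they exceed the error coefficient in Theorem 9. This proves:

**Theorem 11** *Let $f$ be a nonconstant monotone function of width $o(n)$. In phase 1, with high probability, almost all $z$ either contain no relevant variable or have $h(z)=1$. If $f$ is not a disjunction, then in each fixed phase $r\ge2$, with high probability $h(z)=(-1)^{r-1}$ for almost all $z$.*

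For a conjunction of $t\ge2$ variables, $G_0=2\cdot3^{-t}-1\le-7/9$. Up to $2^{-\Omega(n)}$, the error is thus $2^{-t}$ in every even phase and at least $1-2^{1-t}$ in every odd phase. This completes Result 1.

**Remark 12** Three extensions follow directly.

(i) *Soft margins do not remove the oscillation.* By Lemma 7, $\sum_j\alpha_j\le4\sum_j2^{-|x^j|}\Psi(x^j)$ for a typical sample. The right side has expectation at most $8M=2^{-\Omega(n)}$. So with high probability the soft margin constraints $\alpha_j\le C$ are inactive for every $C\ge2^{-o(n)}$, and the hypothesis is unchanged.

(ii) *The theorem holds for $K_k$ with $k\ge0.8n$.* The probability that some example has more than $0.8n$ ones is at most $me^{-0.18n}=2^{-\Omega(n)}$. If none does, then $K_k$ and $K_n$ give the same hypothesis.

(iii) *Oscillation also occurs with polynomial samples.* Draw the first $\ell=\lceil\log_2n\rceil$ bits uniformly and set the others to zero. For every $k\ge\ell$ the theorem applies in dimension $\ell$, with $m=n^{\log_2c+o(1)}$ and error terms $n^{-\Omega(1)}$.

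### 4.2 Disjunctions

Let $f=x_1\vee\cdots\vee x_t$ with $1\le t=o(n)$, and let $c_1<c<c_\infty$. Write $x=(a,x')$ with $a\in\{0,1\}^t$, and put $\pi=(2/3)^t$. Then
$$\beta=1-2\pi,\qquad G_1(a,x')=2\pi\big(1-(3/4)^{|a|}\big)\psi_1(a,x').\tag{3}$$
Since $G_1$ vanishes on negative inputs, Theorem 9 does not determine their classification. We instead solve a truncated version of the averaged equations exactly, and then compare that solution with $s$.

Let $L=\{(a,x'):|x'|\le0.6n\}$.

**Lemma 13** *There is a function $u$ with $|u|\le2$ and $u=\mathbf 1_L\,\sigma_f(\beta+Tu)$ for which $g^*=\beta+Tu$ has the following property. If $t=1$ or $c\ge c_2$, then $f(z)g^*(z)\ge1/3$ for almost all $z$.*

**Proof** Put $\chi(x')=\psi_1(0,x')$ and $\bar u(x')=\sum_a2^{-|a|}u(a,x')$. By Lemma 3(a),
$$Tu(0,z')=\pi\,\chi(z')\,\mathbf E_{\mu_{z'}}\bar u.\tag{4}$$
Let $\mathcal C$ be the set of functions $u$ such that

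- $|u|\le2$, and $u=0$ outside $L$;
- $|u-u_0|\le2\psi_1$ on $L$;
- $\bar u\le0$.

This set is convex and compact. It contains $\mathbf 1_Lu_0$, because $\bar u_0=0$. We show that the continuous map $\Gamma u=\mathbf 1_L\sigma_f(\beta+Tu)$ sends $\mathcal C$ into itself.

Let $u\in\mathcal C$ and $z\in L$. Under $\mu_z$ the mean of $|x|$ is $n/3+|z|/6\le0.434n$. So $|x|\le0.44n$ except with probability $2^{-\Omega(n)}$. Such points $x$ lie in $L$ and satisfy $\psi_1(x)\le m(3/4)^{0.56n}\le0.998^n$. Lemma 3(a) now gives $|Tu-G_1|\le2^{-\Omega(n)}\psi_1$ on $L$, uniformly in $u$. Using (3), (4) and $\pi=2^{-o(n)}$, we have on $L$
$$Tu(a,x')\ge\pi\chi(x')/4\quad(a\ne0),\qquad-\chi(x')/24\le Tu(0,x')\le0.\tag{5}$$

On $L$, the function $\Gamma u$ equals $(2\pi-Tu)_+$ at positive points and $-(2(1-\pi)+Tu)_+$ at negative points. Thus $|\Gamma u|\le2$. Also $|\Gamma u-u_0|\le|Tu|\le2\psi_1$ on $L$. Since $\sum_{a\ne0}2^{-|a|}=(1-\pi)/\pi$ and $1-\pi\ge1/3$, for $|x'|\le0.6n$ we get
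$$\overline{\Gamma u}\le\big(2(1-\pi)-\chi/12\big)_+-\big(2(1-\pi)-\chi/24\big)_+\le0.\tag{6}$$
So $\Gamma u\in\mathcal C$, and Brouwer's theorem provides a fixed point $u$.

Now let $\big||z'|-n/2\big|\le\epsilon n$ for a small constant $\epsilon$. Since $c>c_1$, we have $\chi(z')=2^{\Omega(n)}$. If $z$ is positive, (5) gives $g^*(z)\ge1$. If $z$ is negative and $t=1$, it gives $g^*(z)\le\beta=-1/3$.

It remains to treat negative $z$ when $c\ge c_2$. Let $w$ be the integer with $3/4<m(3/4)^{n-w}\le1$. Then $0.449n\le w\le0.452n$, and (6) gives $\bar u(x')\le-1/32$ whenever $|x'|=w$.

Under $\mu_{z'}$, the event $|x'\cap z'|=\lfloor|z'|/2\rfloor$ has probability at least $1/(n+1)$. Given this event, $|x'|=w$ requires a particular fraction $\theta\in[0.39,0.41]$ of the other $N=n-t-|z'|$ bits to be one. By the standard binomial estimate (Cover and Thomas, 2006, Section 11.1), this has probability at least $e^{-N\,\mathrm{KL}(\theta\|1/3)}/(N+1)$. Here $\mathrm{KL}(\theta\|1/3)<0.013$, so $\mu_{z'}(|x'|=w)\ge e^{-0.007n}$.

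On the other hand, $\ln(c_2/c_1)>0.014$ gives $\chi(z')\ge e^{0.013n}$. Since $\bar u\le0$, Equation (4) yields $g^*(z)\le1-\pi e^{0.006n}/32\le-1$. ■

**Lemma 14** *With high probability, $|g(z)-g^*(z)|\le1/4$ for almost all $z$.*

**Proof** Let $x^0=z$ be an independent uniform point. Sums over $j$ range over $1,\ldots,m$. For $0\le i\le m$ put $\omega_i=2^{n/4-|x^i|/2}$ and
$$\Delta_i=8\xi+\Big|\sum_{j\ne i}Q(x^i,x^j)u(x^j)-Tu(x^i)\Big|+4\psi_1(x^i)\mathbf 1[x^i\notin L].$$
We show in Appendix B that
$$\mathbf E[\omega_i\Delta_i]=O(0.997^n).\tag{7}$$

Suppose the sample is typical. Put $D_0=|g(z)-g^*(z)|$, and $D_i=|s_i-u(x^i)|$ for $i\ge1$. Outside $L$ we have $\psi_1\ge1$, so $|\sigma_f(g^*)|\le2+2\psi_1\le4\psi_1$ there. Comparing (1) with the fixed point equation for $u$, and using Lemma 7, we get
$$D_i\le\Delta_i+\sum_{j\ne i}Q(x^i,x^j)D_j\qquad(0\le i\le m).$$
Observe that $\omega_iQ(x^i,x^j)=2^{-d(x^i,x^j)/2}\omega_j$. Multiply by $\omega_i$ and sum over $i\ge1$. By (T3), this gives $\sum_j\omega_jD_j\le2\sum_j\omega_j\Delta_j$.

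For every $x$ we have $\mathbf E_z2^{-d(z,x)/2}=\lambda^n\le1/m$. The case $i=0$ therefore gives
$$\mathbf E_z[\omega_0D_0]\le\mathbf E_z[\omega_0\Delta_0]+\frac2m\sum_j\omega_j\Delta_j .$$
By (7) and Markov's inequality, the right side is at most $0.998^n$ with high probability. Almost all $z$ have $\omega_0\ge0.999^n$, so Markov's inequality over $z$ finishes the proof. ■

Combining Lemmas 13 and 14, and applying Theorem 9 with $G_0=-1/3$ for phase 0, we obtain Result 2:

**Theorem 15** *Let $f$ be a disjunction of $t=o(n)$ variables. If $c_2\le c<c_\infty$, or if $t=1$ and $c_1<c<c_\infty$, then with high probability $h$ has error $2^{-\Omega(n)}$. If $t=1$ and $c_0<c<c_1$, then with high probability $h(z)=-1$ for almost all $z$.*

## 5. Learning from Larger Samples

Now let $f$ be any nonconstant function of the first $t=o(n)$ variables, and put $\kappa=3^t$. We use the leave-one-out method, in which an error forces a large multiplier (Jaakkola and Haussler, 1999; Vapnik and Chapelle, 2000). The gain over the usual bound comes from the next lemma, which says that positive and negative support vectors cannot cancel each other very much.

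**Lemma 16** *For any sample containing both labels, the vector $U=\sum_j\alpha_j\phi(x^j)$ satisfies $\|U\|\le\kappa\|W\|$. Moreover, with $Z=\sum_j2^{-|x^j|}$,*
$$\sum_j\alpha_j2^{|x^j|/2}\le\kappa^2\lambda^{-n/2}\sqrt Z .$$

**Proof** Write $\phi(a,x')=\phi(a)\otimes\phi(x')$. The vectors $\phi(a)$ are the columns of $A=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)^{\otimes t}$. Let $F$ be the diagonal matrix with entries $f(a)$. Then $U=(AFA^{-1}\otimes I)W$, and $\|A\|\|A^{-1}\|=((3+\sqrt5)/2)^t\le\kappa$. This proves the first claim.

By Cauchy–Schwarz and the nonnegativity of the kernel,
$$\|W\|^2=\sum_j\alpha_j\le\Big(Z\sum_j\alpha_j^22^{|x^j|}\Big)^{1/2}\le\sqrt Z\,\|U\|.$$
Hence $\|U\|\le\kappa^2\sqrt Z$. Finally, $v=\lambda^{n/2}(1,\sqrt2-1)^{\otimes n}$ is a unit vector with $v\cdot\phi(x)=\lambda^{n/2}2^{|x|/2}$. The second claim follows from $v\cdot U\le\|U\|$. ■

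**Lemma 17** *Suppose that $\|\phi(x^i)\|\le R$, and that the rest of the sample contains an example of each label with expanded norm at most $R$. Let $g'$ be the solution computed without $x^i$. If $y_ig'(x^i)\le0$, then $\alpha_i\ge(3\kappa R)^{-2}$.*

**Proof** Primes refer to the reduced sample, and we set $\alpha_i'=0$. Put $D=y_i(g-g')(x^i)\ge1$. By Fact 1,
$$\|W-W'\|^2=\sum_j(\alpha_j-\alpha_j')\,y_j\,(g-g')(x^j)\le\alpha_iD,$$
because each term with $j\ne i$ equals $-\alpha_j(y_jg'(x^j)-1)-\alpha_j'(y_jg(x^j)-1)\le0$.

Let $J$ be the set of $j$ with $\alpha'_j>0$ and $y_j=-y_i$. For $j\in J$ we have $y_i(g-g')(x^j)\le0$. Let $\bar\phi$ be the average of the $\phi(x^j)$ over $J$, weighted by $\alpha_j'$. These weights sum to $\|W'\|^2/2$, and the two examples in the hypothesis of the lemma give $\|W'\|\ge1/R$. By nonnegativity of the features and Lemma 16,
$$\|\bar\phi\|\le2\|U'\|/\|W'\|^2\le2\kappa R .$$
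Therefore
$$D\le y_i(W-W')\cdot(\phi(x^i)-\bar\phi)\le3\kappa R\sqrt{\alpha_iD},$$
and the claim follows from $D\ge1$. ■

We can now prove Result 4.

**Theorem 18** *If $f$ is a nonconstant function of $o(n)$ variables and $c>3(\sqrt2-1)$, then with high probability $h$ has error $2^{-\Omega(n)}$.*

**Proof** Draw $m+1$ examples. The expected error with $m$ examples equals the expected fraction of indices $i$ that are misclassified when left out.

Fix a small $\epsilon>0$ and put $R=2^{n/4+\epsilon n/2}$. Call $i$ *ordinary* if $\big||x^i|-n/2\big|\le\epsilon n$ and the other examples include one of each label with expanded norm at most $R$. Each label has probability at least $2^{-t}$, so a given $i$ is ordinary with probability $1-2^{-\Omega(n)}$.

By Lemma 17, an ordinary index that is misclassified has $\alpha_i2^{|x^i|/2}\ge2^{-n/4-3\epsilon n/2}/(9\kappa^2)$. By Lemma 16, there are at most $9\kappa^42^{n/4+3\epsilon n/2}\lambda^{-n/2}\sqrt Z$ such indices. Since $\mathbf EZ=(m+1)(3/4)^n$, their expected fraction is at most
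$$9\kappa^42^{3\epsilon n/2}\left(\frac{3\sqrt2}{4\lambda c}\right)^{n/2}=2^{3\epsilon n/2+o(n)}\left(\frac{3(\sqrt2-1)}c\right)^{n/2}.$$
This is $2^{-\Omega(n)}$ for small $\epsilon$. Markov's inequality completes the proof. ■

## 6. Conclusions and Future Work

On its way from overfitting to learning, the $K_n$ maximum margin algorithm passes through an unbounded number of sharp transitions. Among monotone targets of width $o(n)$, only disjunctions escape the resulting alternation between the two constant functions. The thresholds are distinct because the examples have unequal norms. If the expanded examples are normalized, then $Q$ is replaced by $2^{-d(x,z)/2}$, the function $T1$ is constant, and the analogues of the $c_r$ all coincide.

The main question left open concerns $4-2\sqrt2\le c\le3(\sqrt2-1)$. For a target such as $x_1\wedge x_2$, our results place the onset of learning in this interval. We conjecture that it occurs at the left endpoint, but the series $\Psi$ diverges there, so a different argument is needed. It would also be interesting to know how small $k$ can be before the oscillation disappears, and whether it occurs for the polynomial kernel of high degree.

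## Appendix A. Proof of Lemma 6

Fix $z$ and let $x$ be uniform. By Markov's inequality for the sixth power, the first closeness condition has probability at most
$$\eta^{-6}\big((1+(3/4)^6)/2\big)^n\le\eta^{-6}\,0.59^n .$$
Since $Q\le1$, the second condition implies both $Q(z,x)>\eta$ and $\psi_1(z)<1/\eta$. Its probability is therefore at most
$$\eta^{-6}\psi_1(z)^{-2}\,\mathbf E_xQ(z,x)^4=\eta^{-6}m^{-2}\left(\tfrac{16}9\cdot\tfrac{17}{32}\right)^{n-|z|}.$$
As $m^2\le1.38^n$ and $\eta^{-6}\le1.022^n$, we obtain
$$\Pr_x[(z,x)\text{ is close}]\le1.022^n\,m^{-2}\big(0.82^n+(17/18)^{n-|z|}\big).\tag{8}$$

**Condition (T1).** The average of $(17/18)^{n-|z|}$ over $z$ is $(35/36)^n$, and $1.022\cdot35/36<1$. So a uniform pair is close with probability $m^{-2}2^{-\Omega(n)}$. A union bound gives the first part of (T1), and Markov's inequality gives the second.

**Condition (T2).** Every function $u$ in question satisfies $|u|\le2\Psi$. By Lemma 3(c), $Q(z,x)\Psi(x)\le\Psi(z)$ for all pairs. For pairs that are not close,
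$$Q(z,x)\Psi(x)\le\eta(1+\psi_1(z))+\eta(\Psi(z)-1)\le2\eta\Psi(z).$$
Thus $\hat Tu(z)/\Psi(z)$ is a sum of independent terms bounded by $4\eta$ in absolute value. The expectations of their absolute values sum to at most $2T\Psi(z)/\Psi(z)\le1/2$.

By (8), the mean of this sum differs from $Tu(z)/\Psi(z)$ by at most
$$2m\Pr_x[(z,x)\text{ is close}]\le4\cdot1.022^n/m\le\eta^{1/3}.$$
The failure probability in Fact 2 is doubly exponentially small. A union bound over all $z$ and the finitely many functions $u$ gives (T2).

**Condition (T3).** For a pair that is not close, $2^{-d(x,z)/2}\le(3/4)^{d(x,z)}\le\eta$. For fixed $z$, the sum of $2^{-d(x^j,z)/2}$ over such pairs has mean at most $m\lambda^n\le1/2$. Apply Fact 2 and a union bound over $z$. Then take $z=x^i$ and use (T1).

**Condition (T4).** We have $\mathbf EZ_\pm=M(1\pm\beta)/2$ and
$$\operatorname{Var}Z_\pm\le m(5/8)^n=M^2(10/9)^n/m .$$
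By Lemma 3(d), the double sum has expectation at most $T^2\Psi(0^n)\le2Mm(5/6)^n$. By the choice of $\nu$, the inequalities of Chebyshev and Markov give (T4) with high probability. ■

## Appendix B. Proof of Equation (7)

Put $\Lambda=\mathbf E\,\omega_i=(2^{1/4}\lambda)^n\le1.0151^n$. We bound the three terms of $\Delta_i$ separately.

**Term 1.** Since $\xi=0.982^n$, its contribution is $8\xi\Lambda\le8\cdot0.997^n$.

**Term 2.** Condition on $x^i$ and put $\zeta=n-|x^i|$. As $|u|\le2$, the sum has variance at most $4m(5/8)^\zeta$, and its mean differs from $Tu(x^i)$ by at most $2(3/4)^\zeta$. The conditional expectation of the term is therefore at most $4\sqrt{m(5/8)^\zeta}$. Its contribution is at most
$$4\sqrt m\left(2^{1/4}\,\frac{\sqrt{5/8}+\sqrt{1/2}}2\right)^n\le4\,(1.083\cdot0.891)^n\le4\cdot0.97^n .$$

**Term 3.** Since $(3/4+2^{-1/2})/2=\lambda^2$, we have $\mathbf E[\omega_i\psi_1(x^i)]=m\lambda^n\Lambda\le\Lambda$. The distribution proportional to $2^{-|x|/2}\psi_1(x)$ is a product distribution in which each bit is one with probability less than $1/2$. By Hoeffding's bound it gives the complement of $L$ probability at most $e^{-0.02n}$. The contribution is at most $4\Lambda e^{-0.02n}\le4\cdot0.996^n$. ■
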